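# On State Observers for Uniformly Detectable Nonlinear Systems: An Almost Global Two-State Design and a Converse I&I Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yi, Ortega and Zhang placed the Kazantzis–Kravaris–Luenberger observer, the parameter estimation-based observer and their combination inside the immersion and invariance (I&I) framework. We study how far this framework extends for smooth systems with bounded measurable inputs and bounded trajectories. By an I&I observer we mean one with a stable and attractive invariant manifold. First, every finite-dimensional observer can be extended to an I&I observer under a weak detectability condition. This condition is automatic for the three designs above, and necessary for a forward complete I&I observer. Second, every $n$-dimensional system has a smooth I&I observer of order $n+3$ that converges, along each uniformly detectable trajectory, from almost every initial condition. No partial differential equation is solved and no rate of detectability is assumed. If the manifold is not required, two states suffice, and in general one does not. The exceptional null set depends on the trajectory, and the designs use an unbounded clock and unbounded gains.

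## I. Introduction and Problem Formulation

Consider the control system
$$\dot x=f(x,u),\qquad y=h(x),\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$. Mappings are smooth unless stated otherwise. An input is *admissible* if it is bounded and measurable and all the corresponding solutions are bounded on $[0,\infty)$. A *trajectory* is a solution pair $(x,u)$ with $u$ admissible. We look for a finite-dimensional system
$$\dot\chi=F(y,\chi,u),\qquad \hat x=H(y,\chi,u)\tag{2}$$
that *converges*, meaning that
$$\lim_{t\to\infty}|\hat x(t)-x(t)|=0.\tag{3}$$

Four lines of work are relevant.

- The Kazantzis–Kravaris–Luenberger observer (KKLO) [2] exists for autonomous systems under backward distinguishability [3]. With inputs, outside special uniformly observable classes, its transformation depends on the past input [4], so it is not of the form (2).
- The parameter estimation-based observer (PEBO) [5] and its generalization [6] need a transformation to a state-affine form. The recent existence theory [7] treats the input as a given function of time.
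- The I&I observer (I&IO) [8] makes an invariant manifold attractive. Yi, Ortega and Zhang [1] combined the first two designs into the [KKL+PEB]O and recast it as an I&IO, under a rank condition and an invariance condition on the parameter estimator. Contracting observers are related to I&IOs in [9].
- Incremental detectability is necessary for robust estimation [10], [11]. A suitable form of it is sufficient for moving horizon estimation [12]. In continuous time, however, such an estimator stores a segment of the signals.

We know of no published theorem that gives a smooth system (2) satisfying (3), for arbitrary inputs, from detectability alone. Our contributions are the following.

- **(C1)** An observer with two states that converges along each uniformly detectable trajectory, from almost every initial condition. The order two cannot be lowered in general.
- **(C2)** A condition under which any observer extends to an I&IO, and a converse for forward complete I&IOs. With I&IOs defined through their manifold, this gives the inclusion of [1] without its rank and invariance conditions.
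- **(C3)** An I&IO of order $n+3$ that exists under the hypothesis of (C1), in the same almost everywhere sense. For input-affine systems on compact invariant sets, with inputs in a compact convex set, it works whenever any causal estimator converges uniformly.

Section II fixes the definitions. Section III proves (C1), and Section IV proves (C2) and (C3). Examples and conclusions follow in Sections V and VI.

## II. Preliminaries

### A. [KKL+PEB] and I&I observers

Write $\partial$ for a Jacobian. A [KKL+PEB]O [1] is built from mappings satisfying
$$\partial\phi(x)f(x,u)=\Lambda\phi(x)+B(h(x),u),\qquad \phi^L(\phi(x),h(x))=x,\tag{4}$$
where $\Lambda$ is diagonal with nonpositive entries. It integrates $\dot\xi=\Lambda\xi+B(y,u)$. The components of $\phi(x)-\xi$ that correspond to zero entries are constant, and a consistent finite-dimensional estimator is assumed to recover them. A KKLO has no zero entry, and a PEBO has $\Lambda=0$.

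The data of an I&IO are a system $\dot\chi=F(y,\chi,u)$, mappings $\beta(y,\chi)$, $\phi(x)$, $\phi^L$, and a set $\Omega$ of initial conditions. We require that $\phi^L(\phi(x),h(x))=x$ and that $\partial_\chi\beta$ has full row rank. We also require a continuous $\iota:\mathbb R^n\to\Omega$ with $\beta(h(x),\iota(x))=\phi(x)$, so that every state can serve as an initial guess. Put
$$\hat x=\phi^L(\beta(y,\chi),y),\qquad d=\beta(y,\chi)-\phi(x).\tag{5}$$
These data form an *I&IO for a set $\mathcal T$ of trajectories* if three properties hold.

- **P1** Along every trajectory, $d(s)=0$ implies $d(t)=0$ for $t\ge s$, as long as $\chi$ exists.
- **P2** Along each trajectory in $\mathcal T$, if $\chi(0)\in\Omega$, then $\chi$ exists on $[0,\infty)$ and $d\to0$.
- **P3** For each trajectory in $\mathcal T$ and each $\varepsilon>0$ there is $\delta>0$ such that $\chi(0)\in\Omega$ and $|d(0)|\le\delta$ imply $\sup_{t\ge0}|d(t)|\le\varepsilon$.

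### B. Detectability

Given a trajectory $(x,u)$, a *solution* means a solution $x'$ of (1) with the same input. For a solution on $[0,\infty)$ define
$$E(t)=\int_0^t\sigma\big(h(x')-h(x)\big)\,ds,\qquad \sigma(a)=\frac{|a|^2}{1+|a|^2}.\tag{6}$$
The trajectory is *uniformly detectable* if it satisfies the next assumption.

**A1** For all $R,\varepsilon>0$ there are $T,\delta>0$ with the following property. If $t\ge T$ and a solution $x'$ on $[t-T,t]$ satisfies $|x'|\le R$ and $|h(x')-h(x)|\le\delta$ there, then $|x'(t)-x(t)|\le\varepsilon$.

A weaker assumption concerns a set $\mathcal T$ of trajectories.

**A2** There is a continuous nonincreasing function $\gamma>0$, tending to zero, such that along each trajectory in $\mathcal T$:

- (i) every solution with $h(x')\equiv h(x)$ on $[0,\infty)$ satisfies $x'-x\to0$;
- (ii) for each $\varepsilon>0$ there is $\delta>0$ such that, for all solutions and all $t$, the bounds $|x'(0)-x(0)|\le\delta$ and $E(t)\le\gamma(t)$ imply $|x'(t)-x(t)|\le\varepsilon$.

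We will use two elementary facts.

**F1** Let $x_j$ be solutions with $x_j(0)\to x(0)$, and suppose that $|x_j-x|$ first reaches a fixed $\varepsilon>0$ at time $t_j$. Then $t_j\to\infty$, by continuous dependence. The functions $x_j$ are uniformly bounded and equi-Lipschitz on $[0,t_j]$. Hence $E_j(t_j)\to0$ implies $\max_{[0,t_j]}|h(x_j)-h(x)|\to0$. If A2(ii) fails, such a sequence exists with $E_j(t_j)\le\gamma(t_j)$, because $E_j$ is nondecreasing and $\gamma$ is nonincreasing.

**F2** Under A1, for each $\varepsilon>0$ there is $\delta>0$ such that $|x'(0)-x(0)|\le\delta$ and $E(t)\le\delta$ imply $|x'(t)-x(t)|\le\varepsilon$. Otherwise F1 would contradict A1 applied with $\varepsilon/2$. Moreover, $E(\infty)<\infty$ implies $x'-x\to0$, by Barbalat's lemma and A1.

### C. Remarks

**R1** Incremental input/output-to-state stability [10] implies A1 along every trajectory. A1 prescribes no rate and no property of the linearization. Its constants may depend on the trajectory and need not be known.

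**R2** Properties P1–P3 express the manifold description of I&IOs in [8] and [1, R7]. Proposition 4 of [1] also prescribes the dynamics, through
$$\partial_\chi\beta\,\dot\chi=\big[\partial\phi(\hat x)-\partial_y\beta\,\partial h(\hat x)\big]f(\hat x,u).\tag{7}$$
We do not impose (7). Section V-B shows that (7) and P2 together would exclude even some scalar systems that have a KKLO.

## III. A New Two-State Observer

The observer consists of a clock and one memory variable. The measurements are merged into a scalar signal, whose integrals over short intervals are written into successive digits of the memory. The output map reads these digits and returns a moving horizon estimate.

### A. Main result

**Proposition 1.** Fix $R_0\in(0,\infty]$. There are a smooth function $G$, depending only on $p+m$, and a smooth mapping $H_0$, depending only on $f,h,R_0$, with the following properties. The system
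$$\dot\tau=1,\qquad \dot\zeta=G(\tau,\zeta,v),\qquad z=H_0(\tau,\zeta),\tag{8}$$
with $(\tau,\zeta)\in\mathbb R^2$ and measurement $v=(y,u)+\nu$, satisfies $|\zeta(t)-\zeta(0)|\le1$. Let $(x,u)$ be a trajectory with $|(x,u)|\le R_0$ that satisfies A1.

- (a) If $\nu=0$, then $z-x\to0$ for almost every initial condition $(\tau_0,\zeta_0)$.
- (b) If $R_0<\infty$, then for each $\varepsilon>0$ there is $\delta>0$ such that every measurable noise $\nu$ with $\limsup|\nu|\le\delta$ gives $\limsup|z-x|\le\varepsilon$ for almost every $(\tau_0,\zeta_0)$.
- (c) Let $R_0<\infty$ and $\nu=0$, and let $\mathcal T$ be a set of such trajectories with common constants in A1. Then convergence is *uniform in measure*: for every bounded rectangle $\mathcal B$ and every $\varepsilon>0$,
$$\lim_{t\to\infty}\ \sup_{\mathcal T}\ \operatorname{meas}\Big\{(\tau_0,\zeta_0)\in\mathcal B:\ \sup_{s\ge t}|z(s)-x(s)|>\varepsilon\Big\}=0.$$

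*Proof.* Unless the variable $t$ is displayed, signals are regarded as functions of the clock $\tau=\tau_0+t$.

**1) Construction of $G$.** Enumerate $\mathbb Q^{p+m}\times\mathbb Q$ as $(\alpha_i,b_i)$, $i\ge1$, and put
$$g_i(v)=\cos(\alpha_i^\top v+b_i),\qquad c_i=e^{-i-|\alpha_i|},\qquad P(\theta,v)=\sum_{i\ge1}c_i\cos(i\theta)\,g_i(v).$$
All differentiated series converge uniformly, so $P$ is smooth. Also $|P|\le\sum c_i<1$ and $c_i|\alpha_i|\le1$. By the Stone–Weierstrass theorem, the span of the $g_i$ is dense in the continuous functions on any compact set.

Define
$$s_j=\tfrac12\ln j,\qquad S_j=[s_j,s_{j+1}],\qquad s_j^*=s_{j+1}-\tfrac1{2j^2},\qquad \eta_j=(j!)^{-2}.$$
We call $S_j$ a *slot*. For $j\ge10$ its length lies between $j^{-2}$ and $1/(2j)$. Choose a smooth $w_j:\mathbb R\to[0,1]$, supported in $[s_j,s_j^*]$, with $\int_{S_j}(1-w_j)\le j^{-2}$.

The flow of $\dot\zeta=-\sin(2\pi\zeta/\eta_j)$ fixes the midpoints $\eta_j(\mathbb Z+\frac12)$ and attracts every other point to the nearest point of $\eta_j\mathbb Z$. Recursively for $j\ge10$, set
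$$\mu_j=\exp\Big(-2\pi\sum_{10\le l<j}K_l/\eta_l\Big),\qquad \delta_j=2^{-j}\eta_j\mu_j/8.$$
Choose $K_j>0$ so that, in time $K_j$, this flow brings every point at distance at least $\delta_j$ from the midpoints to within $\eta_{j+1}$ of $\eta_j\mathbb Z$. Let $k_j\ge0$ be smooth, supported in $[s_j^*,s_{j+1}]$, with integral $K_j$. Define the locally finite sum
$$G(\tau,\zeta,v)=\sum_{j\ge10}\Big[\eta_{j-1}w_j(\tau)P(e^\tau,v)-k_j(\tau)\sin\frac{2\pi\zeta}{\eta_j}\Big].\tag{9}$$
Thus each slot has an integration phase followed by a rounding phase.

**2) Reading the memory.** During $S_l$ the variable $\zeta$ moves by at most $\eta_{l-1}/(2l)+\eta_l/2\le\eta_{l-1}/l$. Its total movement is therefore less than $1$, and its movement after $s_{j+1}$ is at most $\eta_j/10$ for $j\ge10$.

Consider slots with $j\ge10$ and $s_j\ge\tau_0$. Call $S_j$ *clean* if $\zeta(s_{j+1})$ is within $\eta_{j+1}$ of a point $Z_j\in\eta_j\mathbb Z$. In that case
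$$|\zeta(\tau)-Z_j|\le\eta_j/8\qquad\text{for all }\tau\ge s_{j+1}.\tag{10}$$
If $l<j$ and both slots are clean, (10) gives $|Z_j-Z_l|\le\eta_l/4$. Hence $Z_l$ is the point of $\eta_l\mathbb Z$ nearest to $Z_j$.

If $S_{l-1}$ and $S_l$ are clean, then $Z_l-Z_{l-1}$ differs from $\eta_{l-1}\int w_lP\,d\tau$ by at most $\eta_l+\eta_l/2+\eta_{l+1}\le2\eta_l$. Consequently
$$\Big|\frac{Z_l-Z_{l-1}}{\eta_{l-1}}-\int_{S_l}P(e^\tau,v)\,d\tau\Big|\le\frac3{l^2}.\tag{11}$$

Now fix $v$ and $\tau_0$. By the variational equation, the map $\zeta_0\mapsto\zeta(s_j^*)$ has derivative at least $\mu_j$. It sends a unit interval into an interval of length $3$, which meets the $\delta_j$-neighborhoods of at most $4/\eta_j$ midpoints. So, within any unit interval,
$$\operatorname{meas}\{\zeta_0:\ S_j\text{ is not clean}\}\le\frac4{\eta_j}\cdot\frac{2\delta_j}{\mu_j}=2^{-j}.\tag{12}$$

**3) Recovering the integrals of $g_i(v)$.** For $j\ge121$ let $q_j=\lceil\sqrt j\,\rceil$ and $J_j=[s_{q_j},s_{j+1}]$. Both the left endpoint and the length of $J_j$ tend to infinity.

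For $Z\in\eta_j\mathbb Z$, let $Z^{(l)}$ be the point of $\eta_l\mathbb Z$ nearest to $Z$, with ties resolved downward. Put $a_l(Z)=(Z^{(l)}-Z^{(l-1)})/\eta_{l-1}$. The misfit between $Z$ and a signal $v'$ on $J_j$ is
$$M_j(Z,v')=\sum_{i\ge1}2^{-i}\max_I\Big|\sum_{S_l\subset I}2\cos(i\sqrt l)\,a_l(Z)-c_i\int_Ig_i(v')\,d\tau\Big|,$$
where $I$ ranges over the subintervals of $J_j$ that are unions of slots and have length at most $1$.

*Claim.* Given a bounded rectangle $\mathcal B$ and $\varrho>0$, there are $C,j_*$ with the following property. For every measurable $v$ there is $\mathcal B_v\subset\mathcal B$, with $\operatorname{meas}(\mathcal B\setminus\mathcal B_v)\le\varrho$, such that for initial conditions in $\mathcal B_v$ and all $j\ge j_*$,
$$S_{q_j-1},\dots,S_j\text{ are clean},\qquad M_j(Z_j,v)\le C/\ln j.\tag{13}$$

Cleanness outside a set of measure $\varrho/2$ follows from (12) and Fubini's theorem. When it holds, (11) and $e^{s_l}=\sqrt l$ give
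$$\Big|2\cos(i\sqrt l)\,a_l(Z_j)-\int_{S_l}2\cos(ie^\tau)P(e^\tau,v)\,d\tau\Big|\le7i\,l^{-3/2}.$$
These errors contribute $O(j^{-1/4})$ to $M_j$. It remains to bound the integrals of
$$W_i(\theta,v)=2\cos(i\theta)P(\theta,v)-c_ig_i(v)$$
at $\theta=e^\tau=\omega e^t$, where $\omega=e^{\tau_0}$. The function $W_i$ is a sum of terms $c_kg_k(v)\cos(l\theta)$ with integers $l\ge1$, in which each $k$ occurs at most twice.

Let $\psi$ be measurable with $|\psi|\le1$, and let $N\ge0$ be an integer. Cut $[N,N+2]$ into $L=\lceil e^{N/3}\rceil$ equal cells. The substitution $s=e^t$ and Plancherel's theorem give
$$\int_{\mathbb R}\sum_{\rm cells}\Big|\int_{\rm cell}\psi(t)\cos(l\omega e^t)\,dt\Big|^2d\omega\le2\pi\int_{e^N}^\infty\frac{ds}{s^2}=2\pi e^{-N}.$$
A subinterval consists of whole cells and at most two partial cells. By the Cauchy–Schwarz inequality, the integral of
$$\sup_{I\subset[N,N+2]}\Big|\int_I\psi(t)\cos(l\omega e^t)\,dt\Big|$$
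over a unit interval of $\omega$ is at most $4/L+(2\pi Le^{-N})^{1/2}\le8e^{-N/3}$. Therefore
$$\Theta_N(\omega)=\sum_i2^{-i}\sup_{I\subset[N,N+2]}\Big|\int_IW_i(\omega e^t,v(t))\,dt\Big|$$
has integral at most $16e^{-N/3}$ over each unit interval.

By Markov's inequality, $\sum_NN\Theta_N(e^{\tau_0})\le C_1$ outside a subset of $\mathcal B$ of measure $\varrho/2$, with $C_1$ independent of $v$. In the time $t$, each interval occurring in $M_j$ lies in some $[N,N+2]$ with $N\ge\frac14\ln j-\tau_0-1$. For large $j$, the remaining contribution to $M_j$ is thus at most $C_1/(\frac14\ln j-\tau_0-1)$. This proves the claim.

**4) These integrals determine the state.** Write $v^\circ=(h(x),u)$ and, for an interval $J$, put
$$\rho_J(v',v^\circ)=\sum_i2^{-i}c_i\sup_{I\subset J,\ |I|\le1}\Big|\int_I\big(g_i(v')-g_i(v^\circ)\big)\Big|.$$
Fix a finite $R\ge\sup|(x,u)|$ and $\varepsilon>0$. Take $T,\delta$ from A1 for $R+1$ and $\varepsilon/2$. We show that some $\delta_*>0$ has the following property. If $(x',u')$ solves (1) on $J$, with $|J|\ge T$ and $|(x',u')|\le R$, then
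$$\rho_J\big((h(x'),u'),v^\circ\big)\le\delta_*\ \Longrightarrow\ |x'-x|\le\varepsilon\text{ at the right end of }J.\tag{14}$$

Suppose not. Take a sequence of counterexamples with $\rho_J\to0$, and shift their last $T$ units of time to $[0,T]$. Call the resulting pairs $(x_k,u_k)$ and $(x'_k,u'_k)$. By density of the span of the $g_i$,
$$\sup_{I\subset[0,T]}\Big|\int_I\big[g(h(x'_k),u'_k)-g(h(x_k),u_k)\big]\Big|\to0$$
for every continuous $g$. Taking $g(y,u)=y$ gives $h(x'_k)-h(x_k)\to0$ uniformly, since these differences are equi-Lipschitz.

To any prescribed accuracy, all the $x'_k$ are approximated by step functions on one fixed partition, with values in one finite set. Taking $g(y,u)=f(a,u)$, with $a$ in that set, yields
$$\sup_{t\le T}\Big|\int_0^t\big[f(x'_k,u'_k)-f(x'_k,u_k)\big]\Big|\to0.$$
Let $x''_k$ be the solution with input $u_k$ that starts at $x'_k(0)$. By Gronwall's inequality it exists on $[0,T]$ for large $k$, and $x''_k-x'_k\to0$ uniformly. For large $k$, A1 then gives $|x''_k(T)-x_k(T)|\le\varepsilon/2$, which contradicts $|x'_k(T)-x_k(T)|>\varepsilon$.

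In case (c) the counterexamples may come from different members of $\mathcal T$. Hence $\delta_*$ can then be chosen in common.

**5) Construction of $H_0$ and conclusion.** For $j\ge121$ and $Z\in\eta_j\mathbb Z$, consider all bounded pairs $(x',u')$ that solve (1) on $J_j$ with $|(x',u')|\le R_0$. Give each the cost
$$M_j\big(Z,(h(x'),u')\big)+\frac{\sup_{J_j}|(x',u')|}{\ln j}.$$
Select a pair whose cost is within $1/\ln j$ of the infimum. Let $D_j:\mathbb R\to\mathbb R^n$ be smooth and, for each $Z$, equal to the selected $x'(s_{j+1})$ on $[Z-\eta_j/4,Z+\eta_j/4]$. If there is no pair, put $D_j=0$. Choose smooth $\pi_j\ge0$, supported in $(s_{j+1},s_{j+3})$, whose sum is $1$ for large $\tau$. Set
$$H_0(\tau,\zeta)=\sum_{j\ge121}\pi_j(\tau)D_j(\zeta).$$

Take an initial condition in $\mathcal B_v$ and $j\ge j_*$. By (13), the true trajectory has cost at most $\sup_{J_j}|\nu|+C_2/\ln j$ for $Z=Z_j$, where $C_2=C+\sup|(x,u)|$. The selected pair has cost at most $\sup_{J_j}|\nu|+(C_2+1)/\ln j$. It is therefore bounded independently of $j$: by $R_0$ if $R_0<\infty$, and by $C_2+1$ if $\nu=0$.

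Let $v'$ be its output–input signal. Allowing for two partial slots, we obtain
$$\rho_{J_j}(v',v^\circ)\le M_j(Z_j,v')+M_j(Z_j,v^\circ)+\frac2{q_j}\le2\sup_{J_j}|\nu|+O(1/\ln j).$$
Suppose $\limsup|\nu|\le\delta_*/3$. By (10) and (14), $|D_j(\zeta(\tau))-x(s_{j+1})|\le\varepsilon$ for all large $j$ and all $\tau\ge s_{j+1}$. For large $\tau$, the estimate $z(\tau)$ is a convex combination of such values with $0<\tau-s_{j+1}<1/j$. Since $x$ is Lipschitz, $\limsup|z-x|\le\varepsilon$.

As $\varepsilon$, $\varrho$ and $\mathcal B$ are arbitrary, (a) and (b) follow. In case (c) every constant above is independent of the trajectory, which proves (c). ∎

### B. Minimality of the order

**Proposition 2.** The system $\dot x=-x+u$, $x\in\mathbb R^2$, $y=0$, satisfies A1 along every trajectory. No observer (2) with $\chi\in\mathbb R$ converges along all its trajectories, even if $\chi(0)$ may depend on the trajectory.

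*Proof.* A1 is immediate. For $k=1,2,3$ take $x(t)=k(\cos t,\sin t)$ and $u=\dot x+x$. Redefine $u$ to be zero at rational times, which changes no solution. Put $\bar H(\chi)=H(0,\chi,0)$. Convergence at rational times and continuity give a $t_0$ such that $|\bar H(\chi(t))-x(t)|\le\frac14$ for $t\ge t_0$.

On the closure of the interval $\chi([t_0,\infty))$ we then have $\big||\bar H|-k\big|\le\frac14$, so $\bar H$ has a continuous argument there. Along $\chi(t)$ this argument differs from $t$ by a bounded amount. The interval is therefore unbounded and contains a half-line. Two of the three half-lines obtained for $k=1,2,3$ overlap, which contradicts the bounds on $|\bar H|$. ∎

### C. Remarks

**R3** The null set depends on the signal $v$. Convergence thus has probability one if the initial condition is drawn from a density independently of $v$. We make no claim for exceptional initial conditions, or for inputs computed by feedback from $z$.

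**R4** Proposition 1 is an existence result. It tolerates measurement noise, but it needs exact internal arithmetic and growing gains, and $H_0$ is not given by an efficient algorithm.

**R5** Storing data in the digits of a real variable, and correcting errors with a sine term, are ideas from analog computation [13], [14]. Step 3 is in the spirit of random demodulation [15], and Step 5 is a moving horizon estimator. For approximation to a fixed nonzero tolerance by finite-dimensional filters, see [16].

## IV. I&I Observers: A Converse Theory

### A. From an arbitrary observer to an I&IO

Suppose an observer $\dot\chi_0=F_0(y,\chi_0,u)$, $z=H_0(y,\chi_0)$ of order $n_0$ is given. Add a clock, a copy of the plant and a scalar state $r$:
$$\dot\tau=1,\qquad \dot\xi=f(\xi,u),\qquad \dot r=-r+e^{-\tau}\sigma(y-h(\xi)).\tag{15}$$
For a smooth function $\kappa>0$ define
$$\lambda=\kappa(\tau)e^\tau r,\qquad \hat x=z+\frac{\xi-z}{\sqrt{1+\lambda^2|\xi-z|^2}},\qquad \beta=(\hat x,r),\qquad \phi(x)=(x,0),\tag{16}$$
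and let $\phi^L$ be the projection on the first $n$ coordinates. The estimate follows the copy until the measurements contradict it, and then moves to $z$. Combining two observers is a familiar device; see [17] for a hybrid scheme.

**Proposition 3.** Let $\mathcal T$ be a set of trajectories.

- (a) Assume A2, and assume that the given observer, started at a fixed $\chi_0(0)$, converges along every trajectory in $\mathcal T$. Choose $\kappa$ with $\kappa(t)\gamma(t)\to\infty$. Then its extension by (15)–(16) is an I&IO for $\mathcal T$ of order $n_0+n+2$. The set $\Omega$ consists of that $\chi_0(0)$, $\tau(0)=0$, any $\xi(0)$ and any $r(0)\ge0$.
- (b) Conversely, A2 holds if $\mathcal T$ has an I&IO whose dynamics is forward complete for all bounded measurable $(y,u)$.
- (c) Suppose a [KKL+PEB]O, started at a fixed initial condition, converges for the inputs occurring in $\mathcal T$ and all initial states of (1). Then A2 holds with $\gamma(t)=e^{-t}$, and $\mathcal T$ has an I&IO.

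*Proof.* **(a)** The Jacobian of $\beta$ with respect to $(\xi,r)$ is block triangular. The eigenvalues of $\partial_\xi\hat x$ are among the powers $-\frac12$ and $-\frac32$ of $1+\lambda^2|\xi-z|^2$. This gives the rank condition. Next, $d=0$ means $r=0$ and $\xi=x$, which (15) preserves. This gives P1 and the map $\iota$.

With $E$ computed for $x'=\xi$, we have
$$e^{\tau}r=e^{\tau(0)}r(0)+E(t),\qquad 0\le E(t)\le t.\tag{17}$$
Moreover,
$$\hat x\text{ lies on the segment }[z,\xi],\qquad |\lambda|\,|\hat x-z|\le1.\tag{18}$$
By (17), $r\to0$. If $r(0)+E(t)>0$ for some $t$, then $\lambda\to\infty$, so $\hat x-z\to0$. Otherwise $\hat x=\xi$ and $h(\xi)\equiv y$, and A2(i) applies. This proves P2.

For P3, fix $\varepsilon>0$ and take $\delta$ from A2(ii). Choose $T$ such that
$$|z-x|\le\varepsilon,\qquad \kappa\gamma\ge1/\varepsilon,\qquad (1+t)e^{-t}\le\varepsilon\qquad\text{for }t\ge T.$$
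Since $\xi-z=(\hat x-z)/\sqrt{1-\lambda^2|\hat x-z|^2}$, the limit $d(0)\to0$ forces $r(0)\to0$ and $\xi(0)\to x(0)$. For small $d(0)$ we therefore have $r(0)\le1$, $|\xi(0)-x(0)|\le\delta$ and, by continuous dependence, $|d|\le\varepsilon$ on $[0,T]$.

Let $t\ge T$. If $E(t)\le\gamma(t)$, then $|\xi-x|\le\varepsilon$. If not, then $\lambda\ge1/\varepsilon$. In both cases (18) gives $|\hat x-x|\le2\varepsilon$, and hence $|d|\le3\varepsilon$.

**(b)** Suppose $h(x')\equiv h(x)$, and start the I&IO at $\iota(x'(0))$. Then $\beta=\phi(x')$ by P1, and $\beta-\phi(x)\to0$ by P2. Since $\phi^L$ is uniformly continuous on compact sets, A2(i) follows.

For a forward complete system with inputs in a compact set, the states reachable from a compact set in bounded time form a bounded set [18, Proposition 5.1]. Fix an integer $N\ge2$ and $t\in[N-1,N]$. Drive two copies of the observer by $(y,u)$ and $(y',u)$ from a common initial point. Suppose that this point and the signals $u,y,y',\dot y,\dot y'$ are bounded by $N$ on $[0,t]$.

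Smallness of $\int_0^t\sigma(y-y')$ then forces smallness of $\max_{[0,t]}|y-y'|$. By Gronwall's inequality there is $\gamma_N>0$, depending only on $N$, such that $\int_0^t\sigma(y-y')\le\gamma_N$ makes the two values of $\beta$ at time $t$ differ by at most $1/N$. Choose a function $\gamma$ of the type required in A2, with $\gamma\le\gamma_N$ on $[N-1,N]$.

If A2(ii) fails, take $x_j,t_j$ from F1 and start both copies at $\iota(x_j(0))$. The copy driven by $h(x_j)$ has $\beta=\phi(x_j)$, by P1. The copy driven by $h(x)$ has $\sup|\beta-\phi(x)|\to0$ as $j\to\infty$, by P3. The choice of $\gamma$ and F1 now give
$$\phi(x_j(t_j))-\phi(x(t_j))\to0,\qquad h(x_j(t_j))-h(x(t_j))\to0.\tag{19}$$
Applying $\phi^L$ contradicts $|x_j(t_j)-x(t_j)|=\varepsilon$.

**(c)** Two solutions with the same output produce the same estimate, which converges to both. This gives A2(i). If A2(ii) fails, take $x_j,t_j$ from F1 and put $e_j=\phi(x_j)-\phi(x)$, with $\phi$ from (4). Since $\|e^{\Lambda t}\|\le1$,
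$$|e_j(t_j)|\le|e_j(0)|+C\int_0^{t_j}|h(x_j)-h(x)|\,dt\le|e_j(0)|+C'\sqrt{t_je^{-t_j}}\to0.$$
Thus (19) holds and gives the same contradiction.

Part (a) now applies if the estimate $H$ of the [KKL+PEB]O does not depend on $u$. If it does, first append $\dot z=\tau(H-z)$, with $\tau=t$. Then $z-x\to0$, because $H-x\to0$ and $\dot x$ is bounded. ∎

### B. I&I observers from detectability alone

Combining the two constructions gives our main result.

**Proposition 4.** For any system (1) and any $R_0\in(0,\infty]$, connect (8), with $\nu=0$, to (15)–(16), using a common clock and $\kappa(\tau)=e^\tau$. The result is a smooth system of order $n+3$ that satisfies the rank condition and P1.

For every trajectory with $|(x,u)|\le R_0$ that satisfies A1, and for almost every $(\tau_0,\zeta_0)$, properties P2 and P3 hold with $(\xi(0),r(0))$ ranging over all of $\mathbb R^{n+1}$. In particular, along each such trajectory, (3) holds from almost every initial condition in $\mathbb R^{n+3}$. All states except the clock are bounded.

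*Proof.* The rank condition, P1, (17) and (18) hold as before. Thus $r\to0$, and $\xi$ and $\zeta$ are bounded. Fix $(\tau_0,\zeta_0)$ for which Proposition 1(a) gives $z-x\to0$.

The function $A(t)=e^{\tau_0}r(0)+E(t)$ is nondecreasing, and $\lambda=e^\tau A$. If its limit is nonzero, possibly infinite, then $|\lambda|\to\infty$ and $\hat x-z\to0$. If its limit is zero, then $E(\infty)<\infty$, and F2 gives $\xi-x\to0$. In both cases (18) proves P2.

For P3, fix $\varepsilon>0$ and take $\delta$ from F2. Choose $T$ so that, for $t\ge T$,
$$|z-x|\le\varepsilon,\qquad e^{-\tau}\le\varepsilon\delta/2,\qquad e^{-\tau}(\delta+t)\le\varepsilon.$$
As before, small $d(0)$ gives $|\xi(0)-x(0)|\le\delta$, $e^{\tau_0}|r(0)|\le\delta/2$, and $|d|\le\varepsilon$ on $[0,T]$. At each $t\ge T$, either $|\lambda|\ge1/\varepsilon$ or $|A|\le\delta/2$. In the second case $E(t)\le\delta$, so $|\xi-x|\le\varepsilon$. By (17) and (18), $|d|\le3\varepsilon$ in both cases. ∎

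On compact sets we obtain an equivalence. Let $f$ be affine in $u$, let $U$ be compact and convex, and let $X$ be compact and forward invariant under all measurable $U$-valued inputs. Let $\mathcal T_X$ consist of all solution pairs in $X\times U$ on $[0,\infty)$, and let $R_0<\infty$ bound $X\times U$.

For the design, multiply $f$ by a compactly supported function of $x$ that equals $1$ near $X$. Also append to $h$ a smooth component that vanishes exactly on $X$. Neither change affects the plant on $X$, where the new output is the known constant zero.

**Corollary 1.** In this setting the following statements are equivalent.

- (a) Any two solutions in $X$ on $(-\infty,0]$, with the same $U$-valued input and the same output, agree at time $0$.
- (b) Some causal map $(y,u)\mapsto\hat x$, with no restriction on regularity or memory, converges uniformly over $\mathcal T_X$.
- (c) The two-state observer (8) converges uniformly in measure over $\mathcal T_X$.
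- (d) The observer of Proposition 4, with fixed $\xi(0)$ and $r(0)>0$, converges uniformly in measure over $\mathcal T_X$.

When they hold, Proposition 4 applies to every trajectory in $\mathcal T_X$.

*Proof.* Assume (a), and suppose that A1 fails with common constants. Then, for some $R,\varepsilon$ and every $k$, there are two solutions on $[-k,0]$ with a common $U$-valued input, one in $X$ and the other bounded by $R$. Their extended outputs differ by at most $1/k$, and their endpoints by more than $\varepsilon$.

Along a subsequence, the states converge locally uniformly and the inputs converge weak-$*$. Since $f$ is affine in $u$ and $U$ is closed and convex, the limits solve (1) on $(-\infty,0]$ with a common $U$-valued input. Their extended outputs agree, so both lie in $X$. This contradicts (a).

Hence A1 holds with common constants, and Proposition 1 gives (c). Statement (d) follows from $|\hat x-z|\le e^{-\tau-\tau_0}/r(0)$. For (b), return the current state of any member of $\mathcal T_X$ that matches the data so far.

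Conversely, take two solutions $x,x'$ as in (a). Shift their restrictions to $[-t,0]$ onto $[0,t]$, and continue them with a constant input. This gives two members of $\mathcal T_X$ with identical data up to time $t$. For large $t$, (b) places $x(0)$ and $x'(0)$ within $\varepsilon$ of the same estimate. Under (c) or (d) the same is true for some initial condition in the unit square, because each of the two exceptional sets eventually has measure less than $\frac12$. As $\varepsilon$ is arbitrary, (a) follows. ∎

### C. Remarks

**R6** For I&IOs in the sense of P1–P3, Proposition 3 extends the chain of [1, Corollary 1] to
$$\left.\begin{array}{r}\text{PEBO}\\ \text{KKLO}\end{array}\right\}\subset\text{[KKL+PEB]O}\subset\{\text{some observer exists and A2 holds}\}\subset\text{I\&IO}.$$
The last inclusion is reversed for forward complete I&IOs. No null set and no persistency of excitation is involved here. Unlike [1, Proposition 5], we enlarge the given observer rather than identify its dynamics with an I&IO.

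**R7** Condition (a) of Corollary 1 is backward distinguishability, with no bound on the horizon. Extending the existence theory of [3] to systems with inputs was proposed in [1, Section VI]. Corollary 1 gives a finite-dimensional extension in the almost everywhere sense, with a nonlinear filter in place of the linear one.

## V. Examples

### A. A system outside the transformation-based designs

**Proposition 5.** The system
$$\dot x_1=-x_1+(x_2-u_1)^3,\qquad \dot x_2=x_2-x_2^3+u_2+\frac{u_3}{1+x_2^2},\qquad y=x_1$$
has two properties.

- **F3** Equations (4) have no solution in any dimension, even if $\Lambda$ may be an arbitrary matrix function of $(y,u)$, as in [6]. Moreover, the linearization at $x=0$, $u=0$ is not detectable.
- **F4** Every bounded measurable input is admissible, and every trajectory satisfies A1. Hence Proposition 4 gives an almost globally convergent I&IO of order five.

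*Proof of F3.* Fix $x_1$, and let $V$ be the finite-dimensional space of functions of $x_2$ spanned by $1$ and the components of $\phi(x_1,\cdot)$. Subtract the differential equation in (4) at $u=0$ from the same equation at $u=(0,1,0)$ and at $u=(0,0,1)$. This shows that $V$ is invariant under $\psi\mapsto\psi'$ and under $\psi\mapsto\psi'/(1+x_2^2)$.

By the first invariance, the elements of $V$ are exponential polynomials, hence entire. By the second, $\psi'(\sqrt{-1})=0$ for every $\psi\in V$. Applying this to all derivatives of $\psi$ shows that $\psi$ is constant. Thus $\phi$ does not depend on $x_2$, and no $\phi^L$ exists.

The linearization is $\dot x_1=-x_1$, $\dot x_2=x_2$, $y=x_1$, which is not detectable.

*Proof of F4.* The term $-x_2^3$ keeps $x_2$ bounded, and then $x_1$ is bounded. Fix a trajectory and $R,\varepsilon>0$. For solutions bounded by $R$, the difference $e=x_2'-x_2$ has a common Lipschitz constant $L>0$. Put $T=\min\{1,\varepsilon/(4L)\}$.

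If $|e(t)|>\varepsilon/2$, then on $[t-T,t]$ the difference $e$ has constant sign and $|e|\ge\varepsilon/4$. Suppose $|x_1'-x_1|\le\delta$ on that interval. Integrating the equation for $x_1'-x_1$ and using $|a^3-b^3|\ge|a-b|^3/4$ gives $T\varepsilon^3/256\le3\delta$. So A1 holds for any $\delta<\min\{\varepsilon/2,\ T\varepsilon^3/768\}$. ∎

### B. Why formula (7) is not imposed

The system
$$\dot x=-x+\frac{2x^2}{1+x^4},\qquad y=x^2$$
has the KKLO $\dot\xi=-\xi+2y/(1+y^2)$, $\hat x=\xi$, which satisfies P1–P3. Both $0$ and $1$ are equilibria of the plant.

Suppose that an I&IO for the trajectory $x\equiv1$ also satisfies (7). The continuous function $s\mapsto\phi^L(\beta(1,\iota(s)),1)$ equals $\pm1$ at $s=\pm1$, so it vanishes at some $s_0$. Start the observer at $\iota(s_0)$. By (7), $b(t)=\beta(1,\chi(t))$ solves
$$\dot b=N(t)\,f(\phi^L(b,1))$$
for a continuous $N$. Since $f(0)=0$, uniqueness shows that $b$ is constant. Hence $\hat x\equiv0$, and P2 fails. The example concerns global attractivity and does not contradict a local reading of [1].

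## VI. Concluding Remarks

The inclusion of the [KKL+PEB]O in the I&I framework is a case of a general fact: under A2, every finite-dimensional observer extends to an I&IO. Along uniformly detectable bounded trajectories no observer has to be supplied. An I&IO of order $n+3$, and a plain observer of order two, then converge from almost every initial condition.

Three questions are not settled here.

- What is the least order of an I&IO with the properties of Proposition 4?
- Which feedback laws preserve almost everywhere convergence in closed loop?
- How do the necessary gain and internal precision depend on the constants in A1?
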